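\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\opt}{opt}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf1}
\newcommand{\HH}{\mathsf h}
\newcommand{\eps}{\varepsilon}
\title{Strictly Replicable Learning from an ERM Oracle:\\
Label Dilution, the Exponent $3/2$,\\ and the Time Cost of Unknown Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A strictly replicable learner returns the same function on two independent samples when its seed is shared. The best general sample bounds for this task come from learners that enumerate exponentially many hypotheses. We show that empirical risk minimization (ERM) can replace this enumeration for every Boolean class. Given an ERM oracle and a sampler for the instance marginal, a proper learner runs in polynomial time and uses $O((D^{3/2}/\rho+\log(1/\delta))/\eps)$ realizable examples. Here $D=\min\{\log(2|H|),v\log(4/\eps)\}$ and $v$ is the VC dimension. This matches Zhang's computationally unrestricted finite-class bound, and its worst-case dependence on $v$ and $\rho$ is optimal. The learner hides its labels in a much longer list of almost randomly labeled points and averages the vote of all empirical minimizers. A reciprocity identity for the optimal value bounds the variance of this vote by the probability of a tie. For an unknown marginal on a finite domain $X$, a second learner is within polylogarithmic factors of the lower bound $v^2/(\eps\rho^2)$ on every class with $v\ge2$. Its running time is polynomial in $|X|$, and a power of $|X|$ is necessary for learners that combine the oracle's answers.
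\end{abstract}
\tableofcontents

\section{Introduction}
Ordinary PAC learning has a universal algorithm: fit the sample. Replicable learning, defined by Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS}, also requires two runs with independent data and a common seed to return the same classifier. Its most sample-efficient general algorithms assign a probability to every hypothesis in the class, or in a cover, and then apply correlated sampling \cite{BGH,HIY,Zhang}. Their running time is exponential in the VC dimension even when fitting a sample is easy.

The sample complexity is now well understood. Larsen, Mathiasen, Pabbaraju, and Svendsen \cite{LMPS} found the exponent $3/2$ on one family of realizable instances. Zhang \cite{Zhang} proved that it is the worst-case exponent whenever the marginal is known, and that an unknown marginal raises it to two. On the computational side, Zhang showed that evaluating hypotheses one at a time cannot avoid enumeration. A polynomial-time learner at the optimal rate was left open even for the full Boolean class. We ask the question for all classes at once: if one can minimize empirical error, can one learn replicably at the optimal rate in polynomial time?

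\paragraph{Resolution of the computational question.}
The answer is yes. With a sampler for the marginal, Theorem~\ref{thm:known} attains $O(v^{3/2}/\rho)$ examples at fixed accuracy and confidence, which is optimal in the worst case. The direct oracle-efficient method needs order $v^2/\rho$: it trains a predictor accurate enough to label $\Theta(v)$ shared points without error, and then fits those points. We know of no earlier general oracle-efficient bound with an exponent below two. Without the sampler, Theorem~\ref{thm:unknown} attains the quadratic rate up to logarithms, in time polynomial in the size of the domain.

\paragraph{Three obstacles and how they are removed.}
First, the exponent $3/2$ depends on a cancellation. Zhang corrects a preliminary predictor, the anchor, by a signed empirical measure. The correction is unbiased for each fixed hypothesis, but an optimizer can overfit it. We put the correction into the biases of random labels. The list given to the oracle then has exactly the law of a sample with random classification noise, whatever the anchor is.

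Second, the few examples on which the anchor errs might move the optimizer a long way. We use the fact that mixed differences of the optimal value commute. The effect of one example on the vote at all other points equals the effect of those points on the cost of that example. The latter is small, because a bounded function of many exchangeable points depends little on any one of them on average.

Third, two nearby real-valued predictors must become one function. Rounding their values point by point pays for an $\ell_1$ distance and loses the gain. We round all values together with a polynomial-time product sampler, which pays only for the $\ell_2$ distance.

\paragraph{Contributions.}
Let $\eps$ be the accuracy, $\delta$ the failure probability, and $\rho$ the probability of disagreement.
\begin{enumerate}[leftmargin=*,itemsep=.4em]
\item \textbf{The exponent $3/2$ from an ERM oracle.}
For every class and every samplable marginal, a proper oracle-efficient learner uses
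\[
O\left(\frac{D^{3/2}}{\eps\rho}+\frac{\log(1/\delta)}\eps\right),
\qquad D=\min\{\log(2|H|),\ v\log(4/\eps)\}
\]
examples (Theorem~\ref{thm:known}). This is the main result.

\item \textbf{A quadratic variance reduction for ERM.}
At fixed accuracy, the usual averaging of independent learners gives a soft predictor of variance $O(v/N)$ from $N$ labels. Label dilution gives $O((v/N)^2)$ for every class (Theorem~\ref{thm:dilution}).

\item \textbf{Unknown marginals, with a time obstruction.}
Suppose the marginal has density at most $1/\sigma$ with respect to a samplable reference. Then $v^2/(\eps\rho^2)$ examples suffice up to logarithmic factors, in time polynomial in $1/\sigma$ (Theorem~\ref{thm:unknown}). Time $\Omega(1/\sigma)$ is necessary for learners that combine oracle answers (Proposition~\ref{prop:time}).
\end{enumerate}

\paragraph{Reading order.}
Section~\ref{sec:model} fixes the oracle model. Section~\ref{sec:learning} describes the learners, and Section~\ref{sec:implementation} describes their two common subroutines and the obstruction. All proofs are in the appendices. The central argument is Appendix~\ref{app:dilution}, which does not depend on the subroutines.

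\paragraph{Related work.}
The closest work is Zhang's \cite{Zhang}. We take from it the control-variate idea, the shared rejection filter, the reverse-KL calculation in Appendix~\ref{app:unknown}, and the sample lower bounds. Hopkins, Impagliazzo, and Ye \cite{HIY} introduced replicability with shared unlabeled data, where they obtain $\widetilde O(v^2/(\eps^2\rho^2))$ labels in the agnostic case. They also average independent learners to replicate individual predictions. Other work studies which classes have any polynomial-time replicable learner \cite{KKVZ,NST}.

Labeling public points by an averaged predictor and refitting is a standard device in private learning \cite{PATE}. Block, Bun, Desai, Shetty, and Wu \cite{BBDSW} use it with averages of perturbed ERM solutions. Padding an ERM call with randomly labeled points appears in smoothed online learning \cite{HHSY}, and testing unanimity by constrained ERM calls appears in selective classification \cite{WE}. The accuracy half of Lemma~\ref{lem:ties} is a leave-one-out form of the bounded-noise rate of Massart and N\'ed\'elec \cite{MN}. The new steps are the anchored dilution and its variance bound.

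Hopkins et al.\ \cite{HIKLY} connected efficient replicable estimation to efficient high-dimensional rounding. Our rounding subroutine combines Poisson representations \cite{LE}, divide-and-conquer particle sampling \cite{DCSMC}, and the sine-squared density used for spherical cubes \cite{KORW}. The unknown-marginal learner uses multiplicative weights \cite{FS}. The time obstruction is an oracle version of the hidden-order idea of Bun and Zhandry \cite{BZ}.

\section{Model and notation}\label{sec:model}
Let $H$ be a class of measurable functions $X\to\{-1,+1\}$ with VC dimension $1\le v<\infty$. We take $H$ finite or countable, and all maps measurable. Examples are $(x,h^*(x))$, with $x\sim p$ and $h^*\in H$. Write $L(f)=p\{f\ne h^*\}$ and $\|F\|^2=\E_{x\sim p}F(x)^2$. Throughout, $0<\eps,\delta,\rho\le1/2$ and
\[
D=\min\{\log(2|H|),\ v\log(4/\eps)\},
\]
so $D\ge1$ and $v\le2D$. The learner is given $v$ and $D$. Logarithms are natural, and $C,c$ denote absolute constants that may change between lines. For probability vectors, $\HH(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

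\begin{definition}[Validity]
A learner $A$ is \emph{valid} if, for each admitted pair $(p,h^*)$,
\[
\Pr[L(A(S;r))>\eps]\le\delta,\qquad \Pr[A(S;r)\ne A(S';r)]\le\rho.
\]
The samples $S,S'$ and the seed $r$ are independent. Outputs are compared as functions on all of $X$.
\end{definition}

For a labeled list $Z$, let $\opt(Z)$ be the least number of mistakes made on $Z$ by a member of $H$. We write $Z+z$ for the list with $z$ appended.

\begin{definition}[Oracle efficiency]
An \emph{ERM oracle} is any fixed map from lists $Z$ to hypotheses attaining $\opt(Z)$. A \emph{sampler} for a distribution maps a random string to a point with that law. We charge one step for evaluating a returned hypothesis, for drawing or copying a point, and for each entry of an oracle query. A learner is \emph{oracle-efficient} if its total time, including all other computation, is polynomial in $v,1/\eps,1/\rho$, and $\log(1/\delta)$.
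\end{definition}

The oracle may break ties arbitrarily, and it must accept lists that are not realizable.

\section{Learning modules and their guarantees}\label{sec:learning}
\subsection{Known marginals: dilute the labels and let all minimizers vote}
Define the vote of a list $Z$ at $x$ by
\begin{equation}\label{eq:vote}
\psi_Z(x)=\opt(Z+(x,-1))-\opt(Z+(x,+1)).
\end{equation}
If all minimizers on $Z$ agree at $x$, this is their common label. Otherwise it is zero, and we call $x$ a \emph{tie}. Two oracle calls compute the vote. It depends neither on the order of $Z$ nor on the oracle's tie rule.

Fix an anchor $g:X\to\{-1,+1\}$, a bias $0<\gamma\le1/8$, and a length $\ell$. Let $S=((x_i,y_i))_{i\le\ell}$ be independent examples. Draw $B\sim\operatorname{Bin}(\ell,4\gamma)$. The \emph{diluted list} $Z$ has two kinds of entries, all labeled by independent coins.
\begin{itemize}[leftmargin=*,itemsep=.2em]
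\item For $i\le B$, a \emph{real} entry $(x_i,Y_i)$, where $Y_i\in\{-1,+1\}$ has mean
\[
b_i=\gamma g(x_i)+\tfrac14\bigl(y_i-g(x_i)\bigr).
\]
\item A further $\ell-B$ \emph{synthetic} entries $(x,Y)$, where $x$ is a fresh draw from $p$ and $Y\in\{-1,+1\}$ has mean $\gamma g(x)$.
\end{itemize}
Only the first $B\approx4\gamma\ell$ examples of $S$ are read. Put $F_S(x)=\E[\psi_Z(x)\mid S]$.

\begin{theorem}[Label dilution]\label{thm:dilution}
There is an absolute constant $C_0\ge1$ with the following property. If $\gamma^2\ell\ge C_0D/\eps$, then $F^*=\E_SF_S$ does not depend on $g$, and
\[
p\{F^*h^*<1/2\}\le\frac\eps{128},\qquad
\E_S\|F_S-F^*\|^2\le25\gamma\bigl(\gamma\eps+L(g)\bigr).
\]
\end{theorem}
Appendix~\ref{app:dilution} proves this. With $\gamma^2\ell\asymp D/\eps$, a budget of $N\asymp\gamma\ell$ labels, and an anchor of risk $O(v/N)$, the variance is $O(D^2/(\eps N^2))$.

\subsection{From a vote to a hypothesis: round on shared points and refit}\label{sec:known}
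Take $\gamma\asymp\rho/\sqrt D$ and $\ell=\lceil C_0D/(\gamma^2\eps)\rceil$. Train the anchor on a first block of examples with Hanneke's learner \cite{Hanneke}. Reserve a second block of $N=\lceil8\gamma\ell\rceil$ examples for dilution. One \emph{trial} has four steps.
\begin{enumerate}[leftmargin=*,itemsep=.2em]
\item Draw $m\asymp D/\eps$ points $U_1,\dots,U_m$ from $p$, using the shared seed.
\item Let $a_i$ be the average of $\psi_Z(U_i)$ over $\lceil1/(\gamma^2\eps)\rceil$ fresh dilutions of the second block. A dilution with $B>N$ contributes zero.
\item For real $a$, let $t$ be $a+1/2$ clipped to $[0,1]$. Let $P_a$ be the law on $\{-1,+1\}$ with
\[
P_a(+1)=\frac{t^2}{t^2+(1-t)^2}.
\]
Label the points by applying the shared sampler of Lemma~\ref{lem:sampler} to $P_{a_1},\dots,P_{a_m}$.
\item Call the oracle on these $m$ labeled points. Its answer is the trial's candidate.
\end{enumerate}
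Estimate the candidate's risk by its disagreement with $g$ on fresh unlabeled points. The filter of Section~\ref{sec:filter} then selects among $O(\log(1/\rho))$ trials.

\begin{theorem}[Oracle-efficient known-marginal learning]\label{thm:known}
Given an ERM oracle for $H$ and a sampler for $p$, this learner is proper, valid, and oracle-efficient. It uses
\[
O\left(\frac{D^{3/2}}{\eps\rho}+\frac{\log(1/\delta)}\eps\right)
\]
labeled examples. Only $O(D\log(1/\rho)/\eps)$ of its unlabeled points need to be shared between the runs.
\end{theorem}
The proof is in Appendix~\ref{app:known}. The parameters explain the exponent. The label count $\gamma\ell$ is the geometric mean of the ordinary sample size $\gamma^2\ell\asymp D/\eps$ and the list length $\ell\asymp D^2/(\eps\rho^2)$.

For finite classes, the bound matches \cite[Theorem 3.3]{Zhang}. For $\eps\le1/16$ and $\delta,\rho\le10^{-4}$, there are classes of VC dimension $v$ and known uniform marginals on which every valid learner needs $\Omega((v^{3/2}/\rho+\log(1/\delta))/\eps)$ examples \cite[Theorems 3.4 and 3.6]{Zhang}. Our VC bound is therefore optimal at fixed accuracy, and within $O(\log^{3/2}(4/\eps))$ of optimal in general. Zhang's enumerating learner has the smaller gap $O(\log(4/\eps))$.

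When ERM takes polynomial time, so does the whole learner. Examples, under any efficiently samplable marginal, include the hard classes of \cite{LMPS,Zhang}, unions of $k$ intervals, and monotone functions on an explicit finite poset. For the last class ERM is a minimum cut.

\subsection{Unknown marginals: boost against a reference distribution}\label{sec:unknown}
Now the learner can sample only a reference distribution $\mu$. It must work for every $p$ with $p\le\mu/\sigma$, where $0<\sigma\le1$ is given. On a finite domain, uniform $\mu$ and $\sigma=1/|X|$ admit all marginals.

Fit consistent hypotheses $g_1,\dots,g_k$ to independent blocks, and let $F$ be their average. A trial draws a shared pool $U_1,\dots,U_q$ from $\mu$. In round $t=1,\dots,T$, it forms the law
\begin{equation}\label{eq:boost}
Q_t(i,y)\propto\exp\Bigl(\frac y{32}\sum_{s<t}\bigl(F(U_i)-h_s(U_i)\bigr)\Bigr),
\qquad i\in[q],\quad y\in\{-1,+1\}.
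\end{equation}
It draws $O(v)$ labeled points $(U_i,y)$ from $Q_t$ with Lemma~\ref{lem:sampler}, and calls the oracle on them to get $h_t$. The candidate is the majority vote of $h_1,\dots,h_T$. The filter uses its empirical risk on a further block.

\begin{theorem}[Unknown marginals]\label{thm:unknown}
This learner is valid for all $p\le\mu/\sigma$ with
\[
O\left(\frac{v^2}{\eps\rho^2}\,\log\frac4\eps\,\log^4\frac4{\sigma\eps}+\frac{\log(1/\delta)}\eps\right)
\]
examples. Its time is polynomial in $v,1/\eps,1/\rho,1/\sigma$, and $\log(1/\delta)$.
\end{theorem}
The proof is in Appendix~\ref{app:unknown}. If all marginals are admitted, every class with $v\ge2$ requires $\Omega(v^2/(\eps\rho^2))$ examples for $\eps\le1/16$ and $\delta,\rho\le10^{-3}$ \cite[Section 3.1]{Zhang}. On a finite domain, the replication term is thus optimal for each individual class up to a polynomial in $\log(|X|/\eps)$.

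\section{Implementation modules and their limits}\label{sec:implementation}
\subsection{Product laws: merge short weighted lists along a tree}
Place the coordinates at the leaves of a binary tree. Each node keeps a short weighted list of partial words. A parent forms all pairs from its children's lists and thins them with shared randomness. A smooth thinning rule keeps the lists short while barely increasing the Hellinger distance between two inputs.

\begin{lemma}[Shared product sampling]\label{lem:sampler}
For $0<\zeta<1$, an algorithm maps laws $P=(P_1,\dots,P_m)$ on $[q]$ and a seed $r$ to a word $R(P;r)\in[q]^m$. The word's law is within total variation $\zeta$ of $\bigotimes_iP_i$, and for all $P,Q$,
\[
\Pr_r[R(P;r)\ne R(Q;r)]\le4\Bigl(\sum_i\HH(P_i,Q_i)^2\Bigr)^{1/2}+\zeta.
\]
The time, seed length, and required input precision are polynomial in $m,q,1/\zeta$.
\end{lemma}
Appendix~\ref{app:tools} contains the proof. The lemma also supplies the sampler assumed in \cite[Theorem 4.3]{Zhang} for the full Boolean class.

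\subsection{Shared filtering: compare each run with a reference run}\label{sec:filter}
This is a version of Zhang's filter. Perform $J=\lceil\log_2(4/\rho)\rceil$ trials on the same data, with independent seeds. Trial $j$ gives a candidate $f_j$ and a risk estimator $\widehat L_j$. Draw an independent shared threshold $\theta_j$ uniformly from the midpoints of $2^{\lceil\log_2(32/\rho)\rceil}$ equal subintervals of $[\eps/4,\eps/2]$. Return the first $f_j$ with $\widehat L_j(f_j)\le\theta_j$. If there is none, return the oracle's answer on the whole sample.

\begin{lemma}[Filtering]\label{lem:filter}
Suppose each trial has a reference candidate $f_j^*$, determined by its shared seed and by $(p,h^*)$, such that
\begin{enumerate}[label=(\roman*),itemsep=.1em]
\item $\Pr[L(f_j^*)\le\eps/4]\ge1/2$;
\item $\Pr[f_j\ne f_j^*]\le\rho/32$;
\item $\E\bigl|\min\{\widehat L_j(f_j^*),\eps/2\}-\min\{L(f_j^*),\eps/2\}\bigr|\le\eps\rho/128$.
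\end{enumerate}
Then two runs disagree with probability at most $\rho$.
\end{lemma}
This is also proved in Appendix~\ref{app:tools}.

\subsection{What an unknown marginal must cost}
The dependence of the running time on $\sigma$ in Theorem~\ref{thm:unknown} cannot be removed, even for thresholds.

\begin{proposition}[Hidden-order obstruction]\label{prop:time}
Let $k\ge2$ be even, $X=[k^3]$, $\mu$ uniform, and $\sigma=1/k$. Consider a learner that accesses $H$ only through an ERM oracle and evaluations of its answers, and outputs a Boolean combination of those answers. Suppose it is valid with $\eps=1/4$ and $\delta=\rho=1/8$ for every class of VC dimension one, every ERM oracle, and every $p\le\mu/\sigma$. Then its sample and queries involve more than $1/(8\sigma)$ points in the worst case.
\end{proposition}
The proof is in Appendix~\ref{app:unknown}. Its classes have $k^3+1$ members, so $O(\log^2k)$ examples suffice when time is unrestricted \cite[Theorem 3.1]{Zhang}.

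\section{Conclusion}
With a samplable marginal, every class that admits efficient error minimization admits efficient replicable learning at the optimal worst-case exponents in $v$ and $\rho$. Neither a cover nor a Gibbs sampler is needed. With an unknown marginal, the quadratic rate is attained up to logarithms, at a polynomial cost in the domain size.

Two questions remain. Our oracle must minimize error on noisy lists, so the results give no polynomial-time algorithm for halfspaces in growing dimension. We do not know whether a consistency oracle suffices for the exponent $3/2$. We also do not know whether Theorem~\ref{thm:unknown} holds for a proper learner.

\appendix
\section{Proof map and standard inputs}\label{app:map}
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Depends on & Proof\\
\midrule
Theorem~\ref{thm:dilution} & (F2), Lemma~\ref{lem:ties} & Appendix~\ref{app:dilution}\\
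Lemmas~\ref{lem:sampler} and~\ref{lem:filter} & (F4) & Appendix~\ref{app:tools}\\
Theorem~\ref{thm:known} & (F1), (F3), both rows above & Appendix~\ref{app:known}\\
Theorem~\ref{thm:unknown} & (F1), (F2), Lemmas~\ref{lem:sampler} and~\ref{lem:filter} & Appendix~\ref{app:unknown}\\
Proposition~\ref{prop:time} & none & Appendix~\ref{app:unknown}\\
\bottomrule
\end{tabular}
\end{center}
We use four known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=.3em]
\item \emph{Relative deviations} \cite{BEHW}. Draw $n\ge C(D+\log(1/\beta))/\eps$ independent points from $p$. With probability at least $1-\beta$, every $h\in H$ with $L(h)>\eps/4$ differs from $h^*$ on more than $\eps n/8$ of them. For finite classes this is a Chernoff bound and a union bound.

\item \emph{Chaining.} Let $\mathcal A$ be a family of subsets of $[n]$ of VC dimension at most $v$, each of size at most $k$, where $k\ge1$. Let $\xi_i$ be independent, centered, and bounded by two in absolute value. Then
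\[
\Bigl(\E\max_{A\in\mathcal A}\Bigl|\sum_{i\in A}\xi_i\Bigr|^4\Bigr)^{1/4}
\le C\sqrt{k\min\{\log(2|\mathcal A|),\ v\log(e+n/k)\}}.
\]
This is the tail form of Dudley's inequality \cite[Section 8.1]{Vershynin} combined with Haussler's packing bound \cite{Haussler}. By symmetrization, a set family of VC dimension $u\ge1$ has expected uniform deviation at most $C\sqrt{u/n}$ on $n$ independent points.

\item \emph{Optimal PAC learning} \cite{Hanneke}. From $n$ realizable examples and polynomially many oracle calls, one can compute a majority vote $g$ such that $\Pr[L(g)>C(v+\log(1/\beta))/n]\le\beta$ for every $\beta\in(0,1)$. In particular, $\E L(g)\le Cv/n$.

\item \emph{Exponential clocks} \cite[Lemma D.1]{Zhang}. For independent rate-one exponentials $E_\omega$, the minimizer of $E_\omega/P(\omega)$ has law $P$. With the same clocks, the minimizers for $P$ and $Q$ differ with probability at most $\|P-Q\|_1$.
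\end{enumerate}

\section{Ties, reciprocity, and the variance of the vote}\label{app:dilution}
This appendix proves Theorem~\ref{thm:dilution}. We first show that ties are rarer than errors by a factor $\gamma$. We then bound the variance by the tie probability.

Let $c_Z(z)=\opt(Z+z)-\opt(Z)$. This cost is zero if some minimizer on $Z$ fits $z$, and one otherwise. Therefore
\begin{equation}\label{eq:cost}
c_Z(x,y)=\ind\{\psi_Z(x)=-y\}=\tfrac12\bigl(\psi_Z(x)^2-y\psi_Z(x)\bigr).
\end{equation}
A hypothesis that errs on $z$ makes at least $\opt(Z)+1$ mistakes on $Z+z$. Hence
\begin{equation}\label{eq:fit}
\psi_Z(x)\ne-y\quad\Longrightarrow\quad
\text{every minimizer on $Z+(x,y)$ has value $y$ at $x$.}
\end{equation}

\subsection{Ties are rare under classification noise}
\begin{lemma}[Ties and errors]\label{lem:ties}
Let $Z$ consist of $\ell$ independent pairs $(x,Y)$ with $x\sim p$ and $\E[Y\mid x]=\gamma h^*(x)$. Suppose $0<\gamma\le1/8$ and $\gamma^2\ell\ge C_0D/\eps$, with $C_0$ sufficiently large. For an independent $x\sim p$,
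\[
\Pr[\psi_Z(x)\ne h^*(x)]\le\eps/512,\qquad
\Pr[\psi_Z(x)=0]\le\gamma\eps.
\]
\end{lemma}
\begin{proof}
Take $n=\ell+1$ such pairs $(x_i,Y_i)$, and let $\widehat h$ be the oracle's answer on them. The signs $e_i=Y_ih^*(x_i)$ have mean $\gamma$. They are independent of each other and of the points. Put
\[
A_h=\{i:h(x_i)\ne h^*(x_i)\},\qquad
G(h)=\sum_{i\in A_h}(\gamma-e_i),\qquad k_0=\frac{\eps n}{2048}.
\]
The number of mistakes of $h$ minus that of $h^*$ is $\sum_{i\in A_h}e_i$. Optimality therefore gives
\begin{equation}\label{eq:optimality}
G(\widehat h)\ge\gamma|A_{\widehat h}|.
\end{equation}

\textit{The fitted noise.} Let $M_k=\max\{G(h):|A_h|\le k\}\ge0$. Condition on the points and apply (F2). For $k\ge k_0$ this gives $\E M_k^4\le C_1(kD)^2$, with $C_1$ absolute. If $k/2<|A_{\widehat h}|\le k$, then $\gamma k/2<G(\widehat h)\le M_k$, so $G(\widehat h)\le8M_k^4/(\gamma k)^3$. Sum over $k=2^jk_0$ with $j\ge1$, and add the case $|A_{\widehat h}|\le k_0$:
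\begin{equation}\label{eq:noise}
\E G(\widehat h)\le C_1^{1/4}\sqrt{k_0D}+\frac{8C_1D^2}{\gamma^3k_0}\le\gamma k_0.
\end{equation}
The last step holds for large $C_0$, because $D/(\gamma^2k_0)\le2048/C_0$.

\textit{Leaving one pair out.} Fix $i$ and all variables except $e_i$. Let $I^+$ and $I^-$ be the indicators of $i\in A_{\widehat h}$ when $e_i=+1$ and $e_i=-1$. Let $u_i$ be $h^*(x_i)$ times the vote at $x_i$ of the other $\ell$ pairs. By \eqref{eq:fit}, $u_i\le0$ forces $I^-=1$, and $u_i\ge0$ forces $I^+=0$. In all three cases for $u_i$, we have $I^--I^+\ge\ind\{u_i=0\}$. Consequently
\begin{align*}
\Pr_{e_i}[i\in A_{\widehat h}]&\ge\frac{1-\gamma}2\ind\{u_i\le0\},\\
\E_{e_i}\bigl[(\gamma-e_i)\ind\{i\in A_{\widehat h}\}\bigr]
&=\frac{1-\gamma^2}2(I^--I^+)\ge\frac{1-\gamma^2}2\ind\{u_i=0\}.
\end{align*}
Both coefficients are at least $1/4$. Average, sum over $i$, and use \eqref{eq:optimality} and \eqref{eq:noise}:
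\[
\frac n4\Pr[u_1\le0]\le\E|A_{\widehat h}|\le k_0,\qquad
\frac n4\Pr[u_1=0]\le\E G(\widehat h)\le\gamma k_0.
\]
Substituting $k_0$ proves both claims.
\end{proof}

\subsection{The variance bound}
\begin{proof}[Proof of Theorem~\ref{thm:dilution}]
\textit{The mean.} Put $\alpha=4\gamma\le1/2$. After averaging over $S$, the diluted list is, up to order, a list of $\ell$ independent entries. Each is real with probability $\alpha$ and synthetic otherwise. Both kinds have marginal $p$, and the label of the mixture has conditional mean
\[
\gamma g(x)+\frac\alpha4\bigl(h^*(x)-g(x)\bigr)=\gamma h^*(x).
\]
So $Z$ has the law in Lemma~\ref{lem:ties}, and $F^*$ does not depend on $g$. Markov's inequality gives
\[
p\{F^*h^*<1/2\}\le2\E_x(1-F^*h^*)\le4\Pr[\psi_Z(x)\ne h^*(x)]\le\eps/128.
\]

\textit{Deleting a real entry.} For $1\le i\le k\le\ell$, let $Z^-$ be the list generated with $B=k$, with its $i$th real entry removed. Define
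\[
\Delta_{i,k}(x)=\E\bigl[\psi_{Z^-+(x_i,Y_i)}(x)-\psi_{Z^-}(x)\bigm|S\bigr].
\]
The function $F_S-\sum_{k\ge i}\Pr[B=k]\Delta_{i,k}$ does not depend on example $i$. Apply the Efron--Stein inequality at each $x$, integrate over $x$, and use Jensen's inequality:
\begin{equation}\label{eq:es}
\E\|F_S-F^*\|^2\le\sum_{k=1}^\ell\Pr[B=k]\sum_{i\le k}\E\|\Delta_{i,k}\|^2.
\end{equation}

\textit{Reciprocity.} For every list $Z$, labeled point $z$, and point $x$,
\begin{equation}\label{eq:reciprocity}
\psi_{Z+z}(x)-\psi_Z(x)=c_{Z+(x,-1)}(z)-c_{Z+(x,+1)}(z).
\end{equation}
Both sides are the same signed sum of four optimal values. Define
\[
u(Z)=\ind\{\psi_Z(x_i)=0\}+b_i\bigl(\psi_Z(x_i)-y_i\bigr).
\]
By \eqref{eq:cost}, the average of $c_Z(x_i,Y_i)$ over $Y_i$ is $\frac12(1-b_iy_i)-\frac12u(Z)$. The first term cancels in \eqref{eq:reciprocity}, so
\begin{equation}\label{eq:delta}
\Delta_{i,k}(x)=\tfrac12\E\bigl[u(Z^-+(x,+1))-u(Z^-+(x,-1))\bigm|S\bigr].
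\end{equation}

\textit{Spreading the influence.} Condition on $S$ and on the labels of the real entries of $Z^-$. Let $V$ be one more synthetic entry. Then $u(Z^-+V)$ is a symmetric function of $\ell-k+1$ independent, identically distributed synthetic entries. Put $u_1(z)=\E u(Z^-+z)$. The centered values of $u_1$ at these entries are mutually orthogonal projections of $u(Z^-+V)$. Bessel's inequality gives
\[
(\ell-k+1)\Var u_1(V)\le\E u(Z^-+V)^2.
\]
Given its point, the label of $V$ has mean $\pm\gamma$. Keeping only the variance due to that label,
\[
\Var u_1(V)\ge(1-\gamma^2)\,\bigl\|\tfrac12\bigl(u_1(\cdot,+1)-u_1(\cdot,-1)\bigr)\bigr\|^2.
\]
Remove the conditioning, and apply Jensen's inequality to \eqref{eq:delta}:
\begin{equation}\label{eq:influence}
\E\|\Delta_{i,k}\|^2\le\frac{s_{k-1}}{(1-\gamma^2)(\ell-k+1)}.
\end{equation}
Here $s_j$ is the mean of $u^2$ on a list with $j$ real and $\ell-j$ synthetic entries, where the example defining $u$ is independent of the list. The list $Z^-+V$ has this form with $j=k-1$.

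\textit{Summation.} Binomial probabilities satisfy
\[
\Pr[B=k]\,\frac k{\ell-k+1}=\frac\alpha{1-\alpha}\Pr[B=k-1].
\]
Thus \eqref{eq:es} and \eqref{eq:influence} give
\[
\E\|F_S-F^*\|^2\le\frac{8\gamma}{1-\gamma^2}\,\E s_B.
\]
In $\E s_B$ the list again has the law of Lemma~\ref{lem:ties}. We have $|b_i|=\gamma$ when $g(x_i)=y_i$, and $|b_i|\le1/2$ otherwise. Also $(\psi-y)^2\le4\ind\{\psi\ne y\}$. Hence
\[
\E s_B\le2\gamma\eps+8\gamma^2\frac\eps{512}+2L(g)\le3\bigl(\gamma\eps+L(g)\bigr).
\]
Since $24/(1-\gamma^2)<25$, the theorem follows.
\end{proof}

\section{The shared sampler and the filter}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
We analyze an algorithm with real arithmetic, and then discretize it. Pad with constant coordinates so that $m=2^k$ and $k\ge1$. Put
\[
\lambda=7\sqrt k,\qquad\Lambda=\frac{128m}{\zeta^2},\qquad
f(t)=\frac2\lambda\sin^2\Bigl(\frac{\pi t}\lambda\Bigr)\ind\{0\le t\le\lambda\},\qquad
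\phi(s)=\frac{f(\log(s/\Lambda))}s.
\]
Then $\phi$ is a probability density on $[\Lambda,\Lambda e^\lambda]$ with $\phi\le1/\Lambda$, and $\|(\sqrt f)'\|_2^2=\pi^2/\lambda^2$.

\textit{Particles.} At leaf $i$, the particles are the $q$ symbols, with weights $P_i$. At an internal node, consider each pair $(\omega_0,\omega_1)$ of particles of its two children. Attach to the pair an independent unit-rate Poisson process on $[0,\Lambda e^\lambda]$. Each point $s$ gives a particle $(\omega_0,\omega_1,s)$, which spells the concatenation of the two words. Its weight is
\[
w_P=\phi(s/a),\qquad a=w_P(\omega_0)w_P(\omega_1)\le1,
\]
with $w_P=0$ if $a=0$. The particles belong to the seed, and only their weights depend on the input. At the root, normalize the weights, choose a particle by shared clocks, and output its word. Output a fixed word if all weights vanish.

\textit{Total weight.} We have $\int\phi(s/a)\,ds=a$, and the two subtrees of a node are independent. By induction, the expected weight of the particles spelling a given word equals its product probability. In particular, the total weight $\Sigma$ at a node has mean one. Given the children's particles, with totals $\Sigma_0,\Sigma_1$, it has mean $\Sigma_0\Sigma_1$ and variance at most $\Sigma_0\Sigma_1/\Lambda$. Therefore
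\[
\E\Sigma^2\le(1+1/\Lambda)\,\E\Sigma_0^2\,\E\Sigma_1^2.
\]
At the root, $\Var\Sigma\le(1+1/\Lambda)^m-1\le2m/\Lambda$, so $\E|\Sigma-1|\le\zeta/8$. Normalization changes the weight of any set by at most $|\Sigma-1|$. The output law is thus within $\zeta/8$ of the product law.

\textit{Two inputs.} At each node let $\mathcal E=\E\sum_\omega(\sqrt{w_P(\omega)}-\sqrt{w_Q(\omega)})^2$. At leaf $i$ this is $\HH(P_i,Q_i)^2$. Suppose the children have values $\mathcal E_0,\mathcal E_1$, and let $a,b$ be the weights of a pair under $P,Q$. Independence gives
\[
\E\sum_{\rm pairs}(\sqrt a-\sqrt b)^2
=2-2(1-\mathcal E_0/2)(1-\mathcal E_1/2)\le\mathcal E_0+\mathcal E_1.
\]
For $a,b>0$, put $\tau=\log(a/b)$. The substitution $t=\log(s/\Lambda)$ yields
\begin{align*}
\int\bigl(\sqrt{\phi(s/a)}-\sqrt{\phi(s/b)}\bigr)^2ds
&=(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\bigl\|\sqrt f-\sqrt{f(\cdot+\tau)}\bigr\|_2^2\\
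&\le(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\frac{\pi^2\tau^2}{\lambda^2}
\le\Bigl(1+\frac1k\Bigr)(\sqrt a-\sqrt b)^2.
\end{align*}
The last step uses $(\sqrt a-\sqrt b)^2=4\sqrt{ab}\sinh^2(\tau/4)\ge\sqrt{ab}\,\tau^2/4$ and $4\pi^2<49$. The final bound also holds when $ab=0$. After $k$ levels,
\[
\mathcal E\le e\sum_i\HH(P_i,Q_i)^2.
\]
By (F4), the conditional disagreement probability is at most $\|w_P-w_Q\|_1+|\Sigma_P-1|+|\Sigma_Q-1|$. This remains true if a total vanishes. By Cauchy--Schwarz, its expectation is at most $2\sqrt{\mathcal E}+\zeta/4$. Note that $2\sqrt e<4$.

\textit{Time.} A particle of positive weight is built from two particles of positive weight, so only those pairs need to be inspected. An internal node has at most $\Lambda e^\lambda\E\sum a=\Lambda e^\lambda$ positive particles in expectation, and $e^\lambda=O(m)$. Since the children are independent, a run inspects polynomially many pairs and points in expectation. Impose a polynomial cap that is exceeded with probability at most $\zeta/32$, and output the fixed word if it is exceeded.

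\textit{Finite bits.} Generate each Poisson process from exponential spacings. Name a particle by its pair and its rank in the process. Names then have polynomial length. For a sufficiently small inverse polynomial $\kappa$, the following hold for all inspected objects, except with probability $\zeta/32$:
\begin{itemize}[leftmargin=*,itemsep=.1em]
\item every exponential variable lies in $[\kappa,\log(1/\kappa)]$;
\item every Poisson point is at distance at least $\kappa$ from $\Lambda a$, $\Lambda e^\lambda a$, and $\Lambda e^\lambda$;
\item no two root scores $E_\omega/w_P(\omega)$ have ratio within $\kappa$ of one.
\end{itemize}
This is a union bound, since each failure has conditional probability $O(\kappa)$. On this event every positive weight is at least inverse polynomial, and each level magnifies numerical errors by at most a polynomial factor. Polynomially many bits therefore reproduce every comparison and the output.

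Two runs together read the random bits at no more than $n_*$ names, for a polynomial $n_*$. Supply these bits by a random polynomial of degree below $n_*$ over a large binary field. Its values at any $n_*$ adaptively chosen names are independent and uniform, so the joint law of the two runs is unchanged.

Finally, before running the algorithm, round each input law to a rational one within Hellinger distance $\zeta/(32m)$. This adds at most $\zeta/4$ to disagreement and $\zeta/32$ to the marginal error. The total additive error in each guarantee is below $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The reference run returns the first $f_j^*$ with $L(f_j^*)\le\theta_j$. By (i), it reaches trial $j$ with probability at most $2^{1-j}$.

Call trial $j$ bad if $f_j\ne f_j^*$, or if the tests $\widehat L_j(f_j^*)\le\theta_j$ and $L(f_j^*)\le\theta_j$ have different results. An interval of length $s$ contains $\theta_j$ with probability at most $4s/\eps+\rho/32$. By (ii) and (iii), a trial is bad with probability at most $3\rho/32$.

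Badness depends on the data and the randomness of trial $j$. Whether the reference run reaches that trial depends only on earlier seeds and thresholds. These events are independent. An actual run therefore fails to return the reference output with probability at most
\[
\sum_{j\ge1}2^{1-j}\,\frac{3\rho}{32}+2^{-J}<\frac\rho2.
\]
Both actual runs have the same reference run, so a union bound finishes the proof.
\end{proof}

\section{The known-marginal learner}\label{app:known}
\begin{proof}[Proof of Theorem~\ref{thm:known}]
Choose $m=\lceil CD/\eps\rceil$ so that (F1) holds with $\beta=1/8$, and put $\zeta=\rho/64$. Let $\gamma$ be a power of two in $[c\rho/(2\sqrt D),c\rho/\sqrt D]$. The constant $c\le1/8$ is fixed last, and the constants denoted $C$ do not depend on it. Take $\ell$ and $N$ as in Section~\ref{sec:known}. Give the first block $N+\lceil C(D+\log(3/\delta))/\eps\rceil$ examples. Since $N\asymp D/(\gamma\eps)$, the total has the stated order. By (F3),
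\begin{equation}\label{eq:anchor}
\E L(g)\le C\gamma\eps,\qquad\Pr[L(g)>\eps/4]\le\delta/3.
\end{equation}
Define the reference candidate $f_j^*$ by running the trial with $F^*(U_i)$ in place of $a_i$. By Theorem~\ref{thm:dilution}, it depends only on $(p,h^*)$, the shared points, and the product sampler's seed. We check the three conditions of Lemma~\ref{lem:filter}.

\textit{Condition (i).} Call a point weak if $F^*h^*<1/2$ there. By Theorem~\ref{thm:dilution} and Markov's inequality, more than $\eps m/16$ of the shared points are weak with probability at most $1/8$. At every other point, $P_{F^*(U_i)}$ is the point mass at the true label. Except with further probability $\zeta$, the rounded list therefore has at most $\eps m/16$ wrong labels. The oracle's answer makes at most that many mistakes on the list, so it differs from $h^*$ on at most $\eps m/8$ shared points. By (F1), its risk is at most $\eps/4$, except with probability $1/8$. The three failure probabilities sum to less than $1/2$.

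\textit{Condition (ii).} There are three sources of error in $a_i$.
\begin{itemize}[leftmargin=*,itemsep=.1em]
\item Averaging finitely many dilutions contributes variance at most $\gamma^2\eps$.
\item Truncation contributes bias at most $\Pr[B>N]\le e^{-4\gamma\ell/3}\le e^{-1/(\gamma\eps)}\le\gamma\eps$. For this comparison, extend the second block to $\ell$ examples. The extra ones are never read.
\item The anchor is independent of the second block. Theorem~\ref{thm:dilution} and \eqref{eq:anchor} thus give $\E\|F_S-F^*\|^2\le C\gamma^2\eps$.
\end{itemize}
The shared points are independent of the data, so
\[
\E\sum_{i=1}^m\bigl(a_i-F^*(U_i)\bigr)^2\le Cm\gamma^2\eps\le C\gamma^2D.
\]
The vector $\sqrt{P_a}$ is the unit vector in direction $(t,1-t)$. Its angular speed in $t$ is $1/(t^2+(1-t)^2)\le2$, so $\HH(P_a,P_{a'})\le2|a-a'|$. Equal rounded lists give equal oracle answers. Lemma~\ref{lem:sampler} and Jensen's inequality now give
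\[
\Pr[f_j\ne f_j^*]\le C\gamma\sqrt D+\zeta\le\rho/32
\]
for small $c$.

\textit{Condition (iii).} Let $\widehat L_j(f)$ be the fraction of $n'=\lceil C(\rho^{-2}+\log(3J/\delta))/\eps^2\rceil$ fresh unlabeled points on which $f\ne g$. For every $f$, $|p\{f\ne g\}-L(f)|\le L(g)$. The expected estimation error is thus at most $\E L(g)+1/\sqrt{n'}\le\eps\rho/128$, for small $c$. This proves replicability.

\textit{Accuracy and cost.} By Hoeffding's inequality, with probability at least $1-\delta/3$ all $J$ candidates satisfy $p\{f_j\ne g\}\le\widehat L_j(f_j)+\eps/4$. If also $L(g)\le\eps/4$, every accepted candidate has risk at most $\eps$. By (F1), the fallback is accurate except with probability $\delta/3$. The total failure probability is at most $\delta$.

Every possible output is an oracle answer, so the learner is proper. The quantities $\ell,m,n',J,1/\zeta$, and the number of dilutions are polynomial in the required parameters. The only unlabeled points used by the reference run are the $Jm$ points $U_i$. All others may therefore be private.
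\end{proof}

\section{Unknown marginals: the learner and the obstruction}\label{app:unknown}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Let $m=\lceil Cv\rceil$ be the number of points drawn in each round. Put
\[
\beta=\frac1{32},\qquad
T=\Bigl\lceil128\log\frac{64}{\sigma\eps}\Bigr\rceil,\qquad
k=\Bigl\lceil\frac{2^{12}mT^4}{\rho^2}\Bigr\rceil,\qquad
\zeta=\frac\rho{64T}.
\]
Each round uses a fresh sampler seed, and ties in the final majority go to $+1$. Give each of the $k$ blocks $\lceil Cv\log(4/\eps)/\eps\rceil$ examples. By (F1) with $\eps/32$ in place of $\eps$, and failure probability $\eps/128$, we have $\E L(g_1)\le\eps/64$. In this appendix, let $F^*=\E g_1$. Markov's inequality gives
\begin{equation}\label{eq:margin}
p\{F^*h^*<1/2\}\le\eps/16.
\end{equation}
The reference trial uses $F^*$ in \eqref{eq:boost}. Write $Q_t^*$, $h_t^*$, and $f^*$ for its laws, hypotheses, and majority vote. We again check Lemma~\ref{lem:filter}.

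\textit{Condition (i).} The function $F^*$ is an average of members of $H$, so $\E_{Q_t^*}yF^*\le\sup_h\E_{Q_t^*}yh$. Condition on the pool and the earlier rounds. The uniform deviation bound in (F2) and the marginal guarantee of Lemma~\ref{lem:sampler} give
\[
\E\bigl[\E_{Q_t^*}\,y(F^*-h_t^*)\bigr]\le C\sqrt{v/m}+2\zeta\le1/8.
\]
Define
\[
\Xi_t=\frac1{2q}\sum_{i,y}\exp\Bigl(\beta y\sum_{s\le t}\bigl(F^*(U_i)-h_s^*(U_i)\bigr)\Bigr),\qquad\Xi_0=1.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $\Xi_t/\Xi_{t-1}$ is at most $1+\beta/8+4\beta^2=1+\beta/4$. Thus $\E\Xi_T\le e^{\beta T/4}$.

Call $x$ missed if $f^*(x)F^*(x)\le-1/2$. A missed pool point, with $y=-f^*(x)$, contributes at least $e^{\beta T/2}/(2q)$ to $\Xi_T$. The expected fraction of missed pool points is therefore at most $2e^{-\beta T/4}\le\sigma\eps/32$.

The missed set is determined by the fixed function $F^*$ and $T$ members of $H$. By Sauer's lemma, such sets form a family of VC dimension $O(vT\log(2T))$. Choose $q=\lceil CvT\log(2T)/(\sigma\eps)^2\rceil$, so that its expected uniform deviation is at most $\sigma\eps/32$. The missed set then has expected $\mu$-mass at most $\sigma\eps/16$, and hence expected $p$-mass at most $\eps/16$. Every error of $f^*$ is missed or lies in the set in \eqref{eq:margin}. So $\E L(f^*)\le\eps/8$, and Markov's inequality gives (i).

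\textit{Condition (ii).} Let $Q_t$ be \eqref{eq:boost}, computed from the actual $F$ and the reference history $h_1^*,\dots,h_{t-1}^*$. It is proportional to $Q_t^*e^\xi$, where
\[
\xi(i,y)=\beta(t-1)y\bigl(F(U_i)-F^*(U_i)\bigr).
\]
The pool and the reference history are independent of the data. Given them, $\E\xi=0$, and Hoeffding's lemma gives $\E e^\xi\le e^{\beta^2T^2/(2k)}$. By Jensen's inequality,
\[
\E\HH(Q_t^*,Q_t)^2\le\E\KL(Q_t^*\Vert Q_t)
=\E\bigl[\log\E_{Q_t^*}e^\xi-\E_{Q_t^*}\xi\bigr]\le\frac{\beta^2T^2}{2k}.
\]
If the two trials first diverge in round $t$, the sampler disagrees on $m$ copies of $Q_t$ and $m$ copies of $Q_t^*$. Summing Lemma~\ref{lem:sampler} over the rounds gives
\[
\Pr[f_j\ne f_j^*]\le T^2\sqrt{m/k}+T\zeta\le\rho/32.
\]

\textit{Condition (iii) and accuracy.} Let $\widehat L$ be the empirical risk on a further block of $n'=\lceil C(\rho^{-2}+D+\log(2J/\delta))/\eps\rceil$ examples. Fix $f$. If $L(f)\le\eps$, then $\E|\widehat L(f)-L(f)|\le\sqrt{\eps/n'}$. If $L(f)>\eps$, the truncated difference in (iii) has mean at most
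\[
\frac\eps2\Pr\bigl[|\widehat L(f)-L(f)|>L(f)/2\bigr]
\le\frac\eps{\sqrt{n'L(f)}}\le\sqrt{\frac\eps{n'}}.
\]
This proves (iii), and hence replicability.

The candidates are independent of the last block. A Chernoff bound shows that one with risk above $\eps$ is accepted with probability at most $Je^{-n'\eps/8}\le\delta/2$. By (F1), the fallback fails with probability at most $\delta/2$. Adding the block sizes gives the stated sample bound. All other quantities are polynomial in the stated parameters.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Choose a uniformly random linear order $\preceq$ on $X$. Let $H$ consist of the constant $-1$ and the thresholds $h_z$, where $h_z(x)=+1$ exactly when $x\preceq z$. The oracle returns the least minimizer among the constant and the $h_z$ with $z$ in its input list, and names $h_z$ by $z$. This is an ERM oracle for $H$. Let $I$ consist of the first $k^2$ points in the order. Take $p$ uniform on $I$, and let the target be positive on exactly half of $I$. Then $p\le\mu/\sigma$.

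Say that a run \emph{touches} the points in its sample and queries. Suppose that it always involves at most $n\le k/8$ points. All answers are determined by the ranks of the touched points. Given those ranks, a new query point has a uniform rank among the unused ones. It therefore lies in $I$ with probability at most $k^2/(k^3-n)\le2/k$. Except with probability $4n/k$, each of two runs touches $I$ only in its own sample. The two samples intersect with probability at most $n^2/k^2$. So the runs touch a common point of $I$ with probability at most $1/2+1/64$.

By validity, the runs return the same accurate function with probability at least $3/4$. Such a function is not constant on $I$, so it changes value between some $z\in I$ and its successor. A Boolean combination of thresholds can do this only if it uses $h_z$. Both runs must then have touched $z$, which is a contradiction.
\end{proof}

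\begin{thebibliography}{99}\small
\bibitem{BBDSW} A. Block, M. Bun, R. Desai, A. Shetty, and Z. S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem{BZ} M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. \emph{TCC}, 2016.
\bibitem{FS} Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem{HHSY} N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS}, 2022.
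\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{HIKLY} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
\bibitem{HIY} M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{KKVZ} A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou. On the computational landscape of replicable learning. \emph{NeurIPS}, 2024.
\bibitem{KORW} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
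\bibitem{LMPS} K. G. Larsen, M. E. Mathiasen, C. Pabbaraju, and C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{DCSMC} F. Lindsten, A. M. Johansen, C. A. Naesseth, B. Kirkpatrick, T. B. Sch\"on, J. A. D. Aston, and A. Bouchard-C\^ot\'e. Divide-and-conquer with sequential Monte Carlo. \emph{J. Comput. Graph. Statist.} 26, 2017.
\bibitem{MN} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2006.
\bibitem{NST} M. Noivirt, J. Sorrell, and E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.
\bibitem{PATE} N. Papernot, M. Abadi, \'U. Erlingsson, I. Goodfellow, and K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. \emph{ICLR}, 2017.
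\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WE} Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. \emph{J. Artif. Intell. Res.} 52, 2015.
\bibitem{Zhang} G. Zhang. Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.
\end{thebibliography}
\end{document}
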